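# Crossed Wires Give a Sign Test for Stabilizing the Virtual Transmission Method on Unsymmetrical Circuits

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Virtual Transmission Method (VTM) is known to converge on resistor networks. This paper studies when it can be made to converge on a real nonsingular matrix $A$ with no symmetry or definiteness. The free parameters are the real admittances of the lines and the splitting of the interface conductances. Lines may be coupled if they join the same two sub-circuits. Let $A^\times$ be the matrix of the circuit reassembled with the polarity of every line reversed. We prove that $\det A\,\det A^\times>0$ is necessary for convergence. We also prove that it is sufficient for almost all diagonals of $A$, under a connectivity assumption, provided that every odd cycle of sub-circuits contains a group of at least two coupled lines. If the interface equations may be reordered and negated, and the interface and tearing may be chosen, then every real nonsingular system is solved with positive uncoupled lines. The constructions guarantee convergence, but not fast convergence.

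## I. INTRODUCTION

Controlled sources make the linear system of a circuit unsymmetrical, and they allow a sub-circuit to supply energy. For an iteration that exchanges waves between sub-circuits, the second effect is the serious one, since a wave may be amplified at every reflection.

Wei and Yang [1, 2] introduced VTM, which tears a circuit along virtual transmission lines. Theorem 1 of [1] states that VTM converges on a resistor network whenever the characteristic impedance matrix is symmetric positive definite (SPD). They also stabilized a ring of four amplifiers. They left open the problem of choosing the admittance matrix $W$ so as to guarantee convergence on a large unsymmetrical system.

VTM is an algebraic form of the Schwarz–Robin method of Lions [3]. The general convergence theory of this method now covers wave problems [4], cross points [5] and non-self-adjoint impedances [6]; a unified account is given in [7]. These results, like the theory of monotone splittings [8], need an energy inequality in each subdomain. A sub-circuit containing an amplifier need not satisfy one.

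Exact transmission operators are another route. They give finite termination on a chain of subdomains [9]. Gander and Kwok [10] extend this to arbitrary decompositions by using global communication, which VTM does not have.

Two other results are close to ours. Fisher and Fuller [11] (see also [12]) showed that a real matrix with nonzero leading principal minors acquires positive eigenvalues after a diagonal scaling. We borrow their use of widely separated scales. Ruozzi and Tatikonda [13] explained failures of Gaussian message passing by double covers that are not positive definite. Our matrix $A^\times$ is the antisymmetric part of such a cover. Parity obstructions to stabilization are also classical in control theory [14].

This paper drops the resistor hypothesis and determines what replaces it. For a prescribed tearing, no parameters give convergence unless $\det A\,\det A^\times>0$. Under two conditions on the connections, and for almost all diagonals of $A$, this sign is the only obstruction. We know of no earlier criterion of this kind for VTM or for the Schwarz–Robin method. We further show that pivoting and a suitable tearing remove the obstruction for every real nonsingular matrix, with an explicit positive diagonal $W$. These are statements about suitably chosen $W$, whereas the theorem for resistor networks allows every SPD $W$.

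Sections II and III fix the tearing and the iteration, and Section IV defines the crossed circuit. The theorems are stated in Section V and the parameters are described in Section VI. Section VII gives examples and Section VIII lists what remains open. The proofs are in the appendix.

## II. WIRE TEARING

Consider $Ax=b$, where $A\in\mathbb R^{n\times n}$ is nonsingular. The indices of $A$ are called nodes. A tearing into $N$ sub-circuits is specified in three steps.

Step 1. Replace each node by one or more copies, lying in different sub-circuits. A node with one copy is *inner*. The other nodes are *interfacial*.

Step 2. Join the copies of each interfacial node by lines forming a tree. Cross points are therefore allowed, but redundant lines are not. If there are $m\ge1$ lines, there are $n+m$ copies.

Step 3. Let $R$ be the $(n+m)\times n$ zero–one matrix that gives each copy the voltage of its node. Choose real sub-circuit matrices $K_1,\dots,K_N$ and a source vector $f$ with
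$$K=\operatorname{diag}(K_1,\dots,K_N),\qquad R^TKR=A,\qquad R^Tf=b .$$

The lines are grouped into $q$ *cables*. All lines of a cable join the same two sub-circuits and have the same orientation. Only lines in the same cable may be coupled. The *partition graph* has the sub-circuits as vertices and the cables as edges; parallel edges are allowed.

Let $B_1$ and $B_2$ be the $m\times(n+m)$ matrices that select the first and second ends of the lines. Conductance can be moved across a cable without changing the circuit. This replaces $K$ by
$$K(P)=K+B_1^TPB_1-B_2^TPB_2,\qquad P=\operatorname{diag}(P_1,\dots,P_q), \tag{1}$$
where $P$ has one real square block per cable. For two sub-circuits, this is the freedom $C_1+C_2=C$ of [1]. Interface terms of opposite sign are also used in FETI-H [15].

## III. VIRTUAL TRANSMISSION METHOD

Let $W=\operatorname{diag}(W_1,\dots,W_q)$ be the real admittance matrix, again with one block per cable. It need not be symmetric or definite. Write $y$ for the voltages of all copies and $u_r=B_ry$ for the port voltages. The iteration is
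$$\begin{aligned}
K(P)y^k&=f+B_1^Ti_1^k+B_2^Ti_2^k,\\
i_1^k+Wu_1^k&=-i_2^{k-1}+Wu_2^{k-1},\\
i_2^k+Wu_2^k&=-i_1^{k-1}+Wu_1^{k-1}.
\end{aligned} \tag{2}$$
In Schwarz terminology, the two sides of a cable use the Robin matrices $W_j+P_j$ and $W_j-P_j$. Every pair of real Robin matrices is thus included.

Put
$$B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
\widehat W=\begin{bmatrix}W&0\\0&W\end{bmatrix},\quad
\Pi=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad
L=K(P)+B^T\widehat WB .$$
The matrix $L$ has one diagonal block per sub-circuit. We always require $L$ to be nonsingular, so that the local problems can be solved. The incoming waves $a^k=(i_1^k+Wu_1^k,\ i_2^k+Wu_2^k)$ satisfy
$$Ly^k=f+B^Ta^k,\qquad a^{k+1}=\Pi(2\widehat WBy^k-a^k).$$
The iteration matrix, of order $2m$, is therefore
$$T=\Pi\,(2\widehat WBL^{-1}B^T-I).$$

We say that VTM *converges* if $y^k\to Rx$ from every initial value. The tearing is *stabilizable* if VTM converges for some $P$ and $W$.

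**Lemma 1**: VTM converges if and only if the spectral radius satisfies $\rho(T)<1$.

## IV. CROSSED CIRCUIT

Suppose $W$ is nonsingular. For a signal that is constant in $k$, the last two equations of (2) reduce to $u_1=u_2$ and $i_1=-i_2$, so each line acts as a plain wire. For a signal proportional to $(-1)^k$, they reduce to $u_1=-u_2$ and $i_1=i_2$, so each line acts as a wire of reversed polarity. Neither relation contains $W$. Hence there are two frequencies at which the choice of lines cannot affect the circuit.

Define
$$J^+=B_1-B_2,\qquad J^-=B_1+B_2 .$$
The lines form a forest, so both matrices have full row rank. The columns of $R$ span $\ker J^+$. Give the copies of each node the signs $\pm1$, alternating along its tree, and attach these signs to the entries of $R$. The columns of the resulting matrix $R^\times$ span $\ker J^-$. The *crossed matrix* is
$$A^\times=(R^\times)^TKR^\times .$$

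The principal minors of $A^\times$ do not depend on which alternating signs are used. Replacing $K$ by $K(P)$ does not change $A^\times$, because $B_1R^\times=-B_2R^\times$. If the partition graph is bipartite, the signs can be taken constant on each sub-circuit, and then $A^\times=A$.

## V. CONVERGENCE THEORY

**Theorem 1** (Necessity): For every tearing and all $P,W$ with $L$ nonsingular,
$$\begin{aligned}
\det L\,\det(I-T)&=2^m\det W\,\det A,\\
\det L\,\det(I+T)&=2^m\det W\,\det A^\times .
\end{aligned} \tag{3}$$
If VTM converges, then $\det A\,\det A^\times>0$ and
$$\rho(T)\ \ge\ \tanh\left(\frac1{4m}\left|\ln\frac{\det A^\times}{\det A}\right|\right). \tag{4}$$

For the converse we need one more term. A nonzero off-diagonal entry of $K_j$ is *private* if no other sub-circuit has a nonzero entry for the same ordered pair of nodes. For example, every nonzero off-diagonal entry in the row or column of an inner node is private. We regard an entry as an arc from its row index to its column index, and consider two conditions.

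- **(C1)** The partition graph is connected, and each sub-circuit is strongly connected by its private entries.
- **(C2)** Every odd cycle of the partition graph contains a cable with at least two lines.

**Theorem 2** (Sign Test): Fix the copies, lines and cables, and fix any real off-diagonal entries of $K$, such that (C1) and (C2) hold. There is a nonzero polynomial $h$ in $n$ variables with the following property. Whenever $h(A_{11},\dots,A_{nn})\ne0$, the tearing is stabilizable if and only if
$$\det A\,\det A^\times>0 .$$

This is the main result. It holds for any number of sub-circuits and for controlled sources of any strength. The excluded diagonals lie in a closed set of measure zero, so an arbitrarily small change of the conductances to ground avoids them. Example 4 shows that some diagonals do have to be excluded.

The coupling needed in Theorem 2 is sparse. A cable with more than three lines can be divided into cables of two or three lines without violating (C2). Thus blocks of order at most three suffice.

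The next theorem uses uncoupled lines. It has no exceptional set and needs neither (C1) nor (C2), but it asks for more signs. Number the interfacial nodes $v_1,\dots,v_r$. Let $\mu_l$ and $\mu_l^\times$ be the principal minors of $A$ and $A^\times$ on the inner nodes together with $v_1,\dots,v_l$. An empty minor equals 1.

**Theorem 3** (Uncoupled Lines): If $\mu_l\,\mu_l^\times>0$ for $l=0,\dots,r$, then VTM converges for some diagonal $P$ and $W$. If also $\mu_l/\mu_{l-1}<0$ for $l=1,\dots,r$, then $W$ can be taken positive.

Finally we allow the tearing to be chosen. A *hub* is a sub-circuit consisting of a single copy, so its local problem is one scalar equation.

**Theorem 4** (All Nonsingular Systems): Let $A$ be any real nonsingular matrix. Divide its nodes into a nonempty interface and $N$ groups of inner nodes. Assume that no nonzero entry joins two different groups, and that the diagonal block of each group is nonsingular. Then, after reordering the interface equations and negating some of them, there is a tearing into $N$ sub-circuits containing these groups, with one additional hub per interfacial node, on which VTM converges for a positive diagonal $W$. For $N=2$ the hubs are not needed.

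The assumptions on the groups can always be met by moving nodes to the interface.

## VI. PRECONDITIONING

The parameters are found by reconnecting the circuit one cable at a time, both straight and crossed. Number the cables $1,\dots,q$. Let $m_j$ be the number of lines in cable $j$, and let $J_j^\pm$ be the corresponding rows of $J^\pm$.

The lines of the first $j$ cables divide the copies into trees, possibly with one vertex, which we call *classes*. Let $R_j^+$ have the indicator vectors of the classes as columns. Let $R_j^-$ be the same matrix with signs alternating along each tree. Set
$$A_j^\pm=(R_j^\pm)^TK(P)R_j^\pm,\qquad \varphi_j^\pm=\det A_j^\pm\qquad(0\le j\le q).$$
These do not depend on $P_1,\dots,P_j$, whose contributions in (1) cancel. At the two extremes,
$$\varphi_0^\pm=\det K(P),\qquad \varphi_q^+=\det A,\qquad \varphi_q^-=\det A^\times .$$

When $\varphi_{j-1}^\pm\neq0$, the impedance matrices seen across cable $j$ are
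$$Y_j^\pm=H_j^\pm\,(A_{j-1}^\pm)^{-1}(H_j^\pm)^T,\qquad H_j^\pm=J_j^\pm R_{j-1}^\pm .$$
Neither $\varphi_j^-$ nor $Y_j^-$ depends on the choice of alternating signs.

**Lemma 2**: Suppose that all $\varphi_j^\pm$ are nonzero. Suppose that for each $j$ there is a real matrix $D_j$ such that all eigenvalues of both $D_jY_j^+$ and $D_jY_j^-$ have positive real part. Then VTM converges with
$$W=\operatorname{diag}(\varepsilon D_1,\ \varepsilon^2D_2,\ \dots,\ \varepsilon^qD_q) \tag{5}$$
for all sufficiently small $\varepsilon>0$. The eigenvalues of $T$ are
$$\pm\big(1-\varepsilon^j\lambda+o(\varepsilon^j)\big),$$
where $1\le j\le q$ and $\lambda$ runs through the eigenvalues of $D_jY_j^\pm$.

One matrix $D_j$ must serve both circuits. This requires $\varphi_j^+$ and $\varphi_j^-$ to agree in sign at every stage, while Theorem 2 assumes agreement only at the last stage. The main step of its proof chooses $P_q,\dots,P_1$, in this order, to obtain agreement at all earlier stages.

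For Theorems 3 and 4 the choice is explicit.

Step 1. For each interfacial node, with $\nu$ copies say, mark one leaf of its tree. Add $-(\nu-1)s$ to the diagonal entry of the marked copy, and add $s$ to that of every other copy.

Step 2. Number the lines node by node in the order $v_1,\dots,v_r$. Within each node, put the line of the marked copy last.

Step 3. Give line $j$ the admittance $\sigma_j\varepsilon^j$. Here $\sigma_j=-\operatorname{sign}(\mu_l/\mu_{l-1})$ if line $j$ is the last line of $v_l$, and $\sigma_j=1$ otherwise.

Under the hypothesis of Theorem 3, this choice converges if $s$ is large enough and $\varepsilon>0$ is then small enough.

## VII. EXAMPLES

**Example 1**. Consider a ring of $N\ge3$ amplifiers, with $A_{vv}=1$ and $A_{v,v+1}=-\gamma_v$, indices taken modulo $N$. Assume the loop gain $\gamma=\prod_v\gamma_v$ is not 1. Put each amplifier in its own sub-circuit. Crossing reverses every off-diagonal entry, so
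$$\det A=1-\gamma,\qquad \det A^\times=1-(-1)^N\gamma .$$
All proper principal minors of both matrices equal 1. By Theorems 1 and 3, an even ring is stabilizable for every such gain. An odd ring is stabilizable exactly when $|\gamma|<1$.

**Example 2**. Let $A$ be the $3\times3$ matrix with diagonal entries 1 and all other entries $0.6$. This SPD matrix also appears in [13]. Tear it into a triangle, with one symmetric pair of off-diagonal entries in each sub-circuit. Then
$$\det A=0.352,\qquad \det A^\times=-0.512 .$$
No splitting and no real admittances give convergence. So, for a prescribed tearing, the resistor hypothesis of [1, Theorem 1] cannot be weakened to positive definiteness of $A$.

**Example 3**. In Example 2, replace each diagonal entry by $I_2$ and each off-diagonal entry by
$$\begin{bmatrix}0.6&0.05\\0.05&0.6\end{bmatrix}.$$
Use three cables of two lines each. Conditions (C1) and (C2) hold. The matrix $A$ is SPD, while $A^\times$ has two negative and four positive eigenvalues. Theorem 3 does not apply in any ordering, since its hypothesis would force $A^\times$ to be SPD. But $\det A\,\det A^\times>0$, so Theorem 2 stabilizes this tearing for almost all nearby diagonals.

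**Example 4**. Take two sub-circuits with
$$K_1=K_2=\begin{bmatrix}1&0&1\\0&1&1\\1&1&1\end{bmatrix},$$
where the last node is inner. Join the other copies by two cables of one line each. Then (C1) and (C2) hold, and $\det A=\det A^\times=-4$. Each sub-circuit has the Schur complement $S=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}$, and $\det(\Lambda+S)=\det(\Lambda-S)$ for every diagonal $\Lambda$. Hence
$$|\det T|=\left|\frac{\det(W-P-S)\,\det(W+P-S)}{\det(W+P+S)\,\det(W-P+S)}\right|=1 .$$
The tearing is not stabilizable, so the exceptional set in Theorem 2 cannot be omitted.

## VIII. CONCLUSION AND FUTURE WORK

Convergence of VTM does not require passive sub-circuits. Under (C1) and (C2), and outside an algebraic set of diagonals, convergent parameters exist exactly when the circuit and the crossed circuit have determinants of the same sign. With pivoting and a suitable tearing, positive uncoupled lines suffice for every real nonsingular system.

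These results answer the question of [1] as far as guaranteed convergence is concerned. They do not give a fast solver. The convergence factor of (5) is $1-\Theta(\varepsilon^q)$, and the parameters use global information, such as the pivot signs of the interface Schur complement. A cheap choice with a good rate remains to be found. We also do not know whether (C2) can be removed from Theorem 2.

## APPENDIX

### A. Proof of Lemma 1

The vector $K(P)Rx-f$ lies in $\ker R^T=\operatorname{range}(J^+)^T$. Hence (2) has a fixed point with $y=Rx$ and $i_1=-i_2$. The wave error is multiplied by $T$ at each step, and the voltage error is $L^{-1}B^T$ times the wave error. So $\rho(T)<1$ implies convergence.

Conversely, let $Ta=za$ with $a\ne0$ and $|z|\ge1$. If $B^Ta=0$, then $za=-\Pi a$, so $a=(c,\pm c)$ with $(B_1\pm B_2)^Tc=0$. Full row rank gives $c=0$, a contradiction. Thus $B^Ta\ne0$. The real or the imaginary part of $a$ is then an initial error whose voltage error does not tend to zero. End of proof.

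### B. Proof of Theorem 1

Evaluate the determinant of
$$\begin{bmatrix}L&-B^T\\-2\Pi\widehat WB&zI+\Pi\end{bmatrix}$$
by eliminating each diagonal block in turn. We have $\det(zI+\Pi)=(z^2-1)^m$ and
$$I-2(zI+\Pi)^{-1}\Pi=\frac{z+1}{z-1}\cdot\frac{I-\Pi}2+\frac{z-1}{z+1}\cdot\frac{I+\Pi}2 .$$
For $z\ne\pm1$ this gives
$$\det L\,\det(zI-T)=(z^2-1)^m\det M(z), \tag{6}$$
where
$$M(z)=K(P)+\frac{z+1}{2(z-1)}(J^+)^TWJ^++\frac{z-1}{2(z+1)}(J^-)^TWJ^- . \tag{7}$$
Replacing $z$ by $-z$ exchanges the roles of $J^+$ and $J^-$.

**Lemma 3**: Let each row of $J$ have exactly two nonzero entries, each equal to $\pm1$. Suppose the rows, viewed as edges, form a forest on the column indices. Let $Q$ have one column per tree, with entries $\pm1$ on that tree and zero elsewhere, such that $JQ=0$. If complex matrices $X,V$ satisfy $X\to X_0$ and $V^{-1}\to0$, then
$$\frac{\det(X+J^TVJ)}{\det V}\longrightarrow\det(Q^TX_0Q).$$
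The left side is a polynomial in the entries of $X$ and $V^{-1}$.

Proof: Choose a root in each tree. The signs of the columns of $Q$ do not affect the claim, so assume that $Q$ has entry $+1$ at each root. The map $y\mapsto(\text{values at the roots},\,Jy)$ is triangular with diagonal entries $\pm1$ when vertices and edges are ordered away from the roots. Its inverse has the form $[Q\ \ U]$, with $JU=I$ and determinant $\pm1$. Congruence by this matrix gives
$$\frac{\det(X+J^TVJ)}{\det V}
=\det\begin{bmatrix}Q^TXQ&Q^TXU\\V^{-1}U^TXQ&I+V^{-1}U^TXU\end{bmatrix}.$$
Both assertions follow. End of proof.

Suppose first that $W$ is nonsingular. Let $z\to1$ in (6), and apply Lemma 3 with $J=J^+$ and $V=\frac{z+1}{2(z-1)}W$. Since $(z^2-1)^m\det V\to2^m\det W$, we get the first identity in (3). Letting $z\to-1$ gives the second, because $T$ has even order. The case of singular $W$ follows by continuity.

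Now let $\rho=\rho(T)<1$, and let $z_1,\dots,z_{2m}$ be the eigenvalues of $T$. Since $T$ is real, both $\prod(1-z_i)$ and $\prod(1+z_i)$ are positive. By (3),
$$\frac{\det A^\times}{\det A}=\prod_{i=1}^{2m}\frac{1+z_i}{1-z_i}>0 .$$
Each factor has modulus between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$. Hence $|\ln(\det A^\times/\det A)|\le4m\operatorname{artanh}\rho$, which is (4). End of proof.

We record one more consequence of Lemma 3. The rows of $H_j^\pm$ form a forest on the classes of stage $j-1$, and its trees correspond to the classes of stage $j$. Also
$$\det\big(A_{j-1}^\pm+\tau(H_j^\pm)^TH_j^\pm\big)=\varphi_{j-1}^\pm\det(I+\tau Y_j^\pm).$$
Dividing by $\tau^{m_j}$ and letting $\tau\to\infty$, we obtain
$$\det Y_j^\pm=\varphi_j^\pm/\varphi_{j-1}^\pm . \tag{8}$$

### C. Proof of Lemma 2

Each $D_j$ is nonsingular. As $\varepsilon\to0$, $L$ tends to the nonsingular matrix $K(P)$, so the local problems can be solved.

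Fix $j$ and a sign $\sigma$. Put $z=\sigma(1+\varepsilon^j\zeta)$, where $\zeta$ stays in a compact subset of $\mathbb C\setminus\{0\}$. In (7), the coefficient of the term containing $J^\sigma$ is
$$\tau=\frac{2+\varepsilon^j\zeta}{2\varepsilon^j\zeta}.$$
The other coefficient is $1/(4\tau)$, which tends to zero. Moreover,
$$(\tau W_l)^{-1}\to0\quad(l<j),\qquad \tau W_j\to D_j/\zeta,\qquad \tau W_l\to0\quad(l>j).$$

Apply Lemma 3 to the rows of $J^\sigma$ in the first $j-1$ cables, with $V=\tau\operatorname{diag}(W_1,\dots,W_{j-1})$. For $j=1$, read $\det V=1$. Uniformly on the compact set,
$$\frac{\det M(z)}{\det V}\to\det\Big(A_{j-1}^\sigma+\zeta^{-1}(H_j^\sigma)^TD_jH_j^\sigma\Big)
=\varphi_{j-1}^\sigma\det\big(I+\zeta^{-1}D_jY_j^\sigma\big).$$

The limit has $m_j$ zeros, counted with multiplicity. They are the points $\zeta=-\lambda$, where $\lambda$ is an eigenvalue of $D_jY_j^\sigma$. By Hurwitz's theorem and (6), $T$ has $m_j$ corresponding eigenvalues $\sigma(1-\varepsilon^j\lambda+o(\varepsilon^j))$.

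Every $\lambda$ is nonzero, so the clusters belonging to different pairs $(j,\sigma)$ are disjoint for small $\varepsilon$. Together they contain $2\sum_jm_j=2m$ eigenvalues, which is the whole spectrum. Since $\operatorname{Re}\lambda>0$, all of them lie in the open unit disk for small $\varepsilon$. End of proof.

### D. Proof of Theorem 2

Necessity is Theorem 1. For sufficiency, we first order the cables so that the early stages cause no difficulty. We then show that a single block $P_j$ can repair the sign at each later stage. Finally we choose the matrices $D_j$.

By (C2), the cables with one line form a bipartite graph on the sub-circuits. Add cables joining different components until this graph is connected. It remains bipartite. Number its cables $1,\dots,j_0$ and the others $j_0+1,\dots,q$. Then $m_j\ge2$ for $j>j_0$.

Let $\Omega$ be the diagonal matrix that gives each copy the colour $\pm1$ of its sub-circuit in this bipartite graph. Then $\Omega K(P)\Omega=K(P)$. For $1\le j\le j_0$ we have $J_j^-\Omega=\pm J_j^+$, so we may take $R_j^-=\Omega R_j^+$ for $0\le j\le j_0$. It follows that
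$$\varphi_j^-=\varphi_j^+\quad(0\le j\le j_0),\qquad Y_j^-=Y_j^+\quad(1\le j\le j_0). \tag{9}$$

Now regard the diagonal $g\in\mathbb R^{n+m}$ of $K$ and the entries of the blocks $P_j$ as indeterminates. For a class $v$ of stage $j$, let $t_v$ be the sum of $g$ over that class. The $t_v$ are independent linear forms in $g$, and
$$A_j^\pm=\operatorname{diag}(t)+(\text{a matrix independent of }g). \tag{10}$$

For $j\ge j_0$ and $P=0$, the directed graph of $A_j^\pm$ is strongly connected. Indeed, a private entry cannot be cancelled when copies are merged, so each sub-circuit remains strongly connected by (C1). Two sub-circuits joined by one of the first $j_0$ cables share a class, and these cables connect the partition graph.

We use the following fact twice.

**Lemma 4**: Let $X=\operatorname{diag}(t)+C$, where $C$ is constant and the $t_v$ are indeterminates. If $v=w$, or if the graph of $C$ has a directed path from $v$ to $w$, then $(X^{-1})_{vw}$ is not identically zero.

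Proof: The $(v,w)$ entry of the adjugate is a sum over simple paths from $v$ to $w$. Each path contributes, up to sign, the product of its entries times the principal minor on the vertices off the path. Take a shortest path. No other simple path from $v$ to $w$ lies within its vertex set. Hence the monomial $\prod t_u$, taken over the vertices off this path, occurs in just one term, with nonzero coefficient. End of proof.

The next lemma is a form of a classical fact about irreducible matrices; see [16] for its history.

**Lemma 5**: For $j\ge j_0$, the polynomials $\varphi_j^+$ and $\varphi_j^-$ are irreducible in $\mathbb R[g,P]$.

Proof: Let $X$ be $A_j^+$ or $A_j^-$, and let $\varphi=\det X$. After a linear change of variables, it suffices to work in $\mathbb R[t,P]$. By (10), $\varphi$ has degree one in each $t_v$, and the coefficient of $\prod_vt_v$ is 1. In a nontrivial factorization, each factor must therefore contain some $t_v$, and no $t_v$ occurs in both. Take $t_v$ from one factor and $t_w$ from the other. Then
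$$0=\frac{\partial^2\ln|\varphi|}{\partial t_v\,\partial t_w}=-(X^{-1})_{vw}(X^{-1})_{wv}.$$
At $P=0$ this contradicts Lemma 4 and strong connectivity. End of proof.

**Lemma 6** (Sign Repair): Let $j>j_0$. There is a nonzero polynomial $\psi_j(g,P)$ with the following property. Starting from any real point where $\psi_j\ne0$, one can achieve $\varphi_{j-1}^+\varphi_{j-1}^->0$ by changing only $P_j$.

Proof: Write $\varphi^\pm=\varphi_{j-1}^\pm$. If these two polynomials are equal, take $\psi_j=\varphi^+$. Assume they differ. Both contain $\prod_vt_v$ with coefficient 1, so by Lemma 5 they are coprime.

Let $\alpha_i$ and $\beta_i$, for $1\le i\le m_j$, be the classes of stage $j-1$ containing the two ends of the $i$th line of cable $j$. These $2m_j$ classes are distinct, because the lines of a cable belong to different nodes and the lines of a node form a tree. Let $E_1$ and $E_2$ select the $\alpha_i$ and the $\beta_i$. Define
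$$\Gamma_{rs}=E_r(A_{j-1}^+)^{-1}E_s^T\quad(r,s\in\{1,2\}),\qquad \Sigma=\Gamma_{11}+\Gamma_{22}.$$
Let $p$ be the $(1,1)$ entry of $P_j$. We claim that each of the following holds outside the zero set of a nonzero polynomial:

1. $\Sigma$ is nonsingular.
2. $\Gamma_{12}$ is not a scalar multiple of $\Sigma$.
3. $\partial_p\varphi^+/\varphi^+\ne\partial_p\varphi^-/\varphi^-$.

For the first claim, set $P=0$ and let all $t_v=s\to\infty$. Then $s\Sigma\to2I$.

For the second, set $P=0$ and take a shortest directed path from the set of the $\alpha$'s to the set of the $\beta$'s. Say it runs from $\alpha_i$ to $\beta_l$. Since $m_j\ge2$, we can choose $e\ne i$, and the path avoids $\alpha_e$. Consider
$$\Delta=(\Gamma_{12})_{il}\,\Sigma_{ee}-(\Gamma_{12})_{ee}\,\Sigma_{il}.$$
Let $X$ be $A_{j-1}^+$ with row and column $\alpha_e$ deleted, and fix the other variables so that $X$ is nonsingular. As $t_{\alpha_e}\to\infty$, row and column $\alpha_e$ of $(A_{j-1}^+)^{-1}$ tend to zero, and the remaining block tends to $X^{-1}$. Thus
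$$\Delta\to(X^{-1})_{\alpha_i\beta_l}\,(X^{-1})_{\beta_e\beta_e},$$
which is not identically zero by Lemma 4. So $\Delta$ is a nonzero rational function. The second claim holds wherever $\Delta\ne0$.

For the third, suppose $\varphi^-\partial_p\varphi^+=\varphi^+\partial_p\varphi^-$ identically. By coprimality, $\varphi^+$ divides $\partial_p\varphi^+$, and comparing degrees in $p$ forces $\partial_p\varphi^+=0$. But
$$\partial_p\varphi^+=\partial\varphi^+/\partial t_{\alpha_1}-\partial\varphi^+/\partial t_{\beta_1},$$
and the part of highest degree in $t$ of this polynomial is $\prod_{v\ne\alpha_1}t_v-\prod_{v\ne\beta_1}t_v\ne0$. This proves the third claim.

Let $\psi_j$ be the product of $\varphi^+\varphi^-$ and the three polynomials just obtained. Fix a real point with $\psi_j\ne0$. For real vectors $\xi,\eta$, put
$$\pi^\pm(\tau)=\frac{\varphi^\pm(P_j+\tau\xi\eta^T)}{\varphi^\pm(P_j)},$$
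with the other variables held fixed. The perturbation of $A_{j-1}^\pm$ has rank at most two. So $\pi^\pm$ have degree at most two and constant term 1. With $\gamma_{rs}=\eta^T\Gamma_{rs}\xi$, the determinant formula for a low-rank update gives
$$\pi^+(\tau)=(1+\tau\gamma_{11})(1-\tau\gamma_{22})+\tau^2\gamma_{12}\gamma_{21}.$$
The discriminant of $\pi^+$ is
$$(\eta^T\Sigma\xi)^2-4\,(\eta^T\Gamma_{12}\xi)(\eta^T\Gamma_{21}\xi). \tag{11}$$

By claims 1 and 2, $\Sigma^{-1}\Gamma_{12}$ is not scalar. Hence there is a real $\xi$ for which $\Sigma\xi$ and $\Gamma_{12}\xi$ are linearly independent. Choose $\eta$ orthogonal to $\Gamma_{12}\xi$ but not to $\Sigma\xi$. Then (11) is positive, and it stays positive near this pair $(\xi,\eta)$. The linear coefficients of $\pi^+$ and $\pi^-$ are bilinear forms in $(\xi,\eta)$, and these forms differ by claim 3. After a small change of $(\xi,\eta)$, we may thus assume that (11) is positive and $\pi^+\ne\pi^-$.

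View $\pi^+$ and $\pi^-$ as binary quadratic forms on the real projective line. They are not proportional, since both have constant term 1. The form $\pi^+$ has two distinct real roots, so one of these is not a root of $\pi^-$. The quartic form $\pi^+\pi^-$ changes sign at that root. It therefore takes both signs at finite values of $\tau$, and so does $\varphi^+\varphi^-$. End of proof.

Define $G_j=(Y_j^+)^{-1}Y_j^-$. By (8),
$$\det G_j=\frac{\varphi_j^-\,\varphi_{j-1}^+}{\varphi_j^+\,\varphi_{j-1}^-}. \tag{12}$$

**Lemma 7**: Let $j>j_0$. There is a nonzero polynomial $\omega_j(g,P)$ such that, wherever $\omega_j\neq0$, the matrix $G_j$ is defined and is either the identity or nonscalar.

Proof: The entries of $G_j$ are rational functions. If $G_j$ is not identically scalar, then some off-diagonal entry, or some difference of two diagonal entries, is a nonzero rational function. The conclusion follows.

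Suppose instead that $G_j=\kappa I$ identically, so that $\kappa^{m_j}$ equals (12). The four polynomials in (12) are irreducible by Lemma 5. Those of stage $j$ have lower degree in $g$ than those of stage $j-1$. Hence every irreducible polynomial occurs in (12) with exponent $0$ or $\pm1$. These exponents are multiples of $m_j\ge2$, so all are zero, and $\kappa$ is constant.

Set $P=0$ and let every entry of $g$ equal $s\to\infty$. Both $sY_j^+$ and $sY_j^-$ tend to the diagonal matrix with entries $1/|\alpha_i|+1/|\beta_i|$, where $|\cdot|$ is the size of a class. Therefore $\kappa=1$. End of proof.

We now choose $P$. Let $\Psi(g,P)$ be the product of all the polynomials $\varphi_j^\pm$, $\psi_j$ and $\omega_j$. Fix a real $g$ such that $\Psi(g,\cdot)$ is not the zero polynomial and $\det A\,\det A^\times>0$. We fix the blocks in descending order, maintaining this property:

> After $P_{j+1},\dots,P_q$ are fixed, $\varphi_j^+\varphi_j^->0$, and $\Psi$ is a nonzero polynomial in $P_1,\dots,P_j$.

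The property holds for $j=q$. Assume it for some $j\ge1$, and take real values of $P_1,\dots,P_j$ with $\Psi\ne0$. The product $\varphi_{j-1}^+\varphi_{j-1}^-$ depends only on $P_j$ among the blocks not yet fixed. If $j\le j_0$, it is positive at these values by (9). If $j>j_0$, it is positive for some $P_j$ by Lemma 6. In either case it is positive on a nonempty open set of blocks $P_j$. The blocks $P_j$ for which $\Psi$ vanishes identically in $P_1,\dots,P_{j-1}$ form a proper algebraic set. Choosing $P_j$ in the open set and outside the algebraic set gives the property for $j-1$.

At the end we have $\Psi(g,P)\ne0$ and $\varphi_j^+\varphi_j^->0$ for all $j$. By (12), every $\det G_j$ is positive. By (9) and Lemma 7, every $G_j$ is the identity or nonscalar.

Next we choose $D_j$. If $G_j=I$, take $D_j=(Y_j^+)^{-1}$. Otherwise we use the factorization theorem of Sourour [17]:

> Let $G$ be a nonscalar invertible $k\times k$ matrix over a field. Let $\lambda_1,\dots,\lambda_k,\lambda_1',\dots,\lambda_k'$ be elements of the field whose product is $\det G$. Then $G=FF'$ over that field, where $F$ has the eigenvalues $\lambda_i$ and $F'$ has the eigenvalues $\lambda_i'$.

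Since $\det G_j>0$, we can write $G_j=FF'$, where $F$ and $F'$ are real and have positive eigenvalues. Put $D_j=F^{-1}(Y_j^+)^{-1}$. Then
$$D_jY_j^+=F^{-1},\qquad D_jY_j^-=F' .$$
Lemma 2 now gives convergence.

It remains to express the exceptional set in terms of the diagonal $d=R^Tg$ of $A$. Choose $(g^0,P^0)$ with $\Psi(g^0,P^0)\ne0$, and set
$$g(d)=g^0+R(R^TR)^{-1}(d-R^Tg^0),\qquad h(d)=\Psi(g(d),P^0).$$
Then $h$ is a nonzero polynomial and $R^Tg(d)=d$. If $h(d)\ne0$ and the sign condition holds, the argument above stabilizes the splitting $g(d)$. Any other splitting of $d$ differs from $g(d)$ by a vector in $\ker R^T=\operatorname{range}(J^+)^T$. By (1), such a difference is absorbed into the diagonal of $P$. This proves Theorem 2. End of proof.

### E. Proofs of Theorems 3 and 4

For Theorem 3, treat each line as a cable and follow the three steps of Section VI. The additions in Step 1 sum to zero at each node, so they are produced by a diagonal $P$.

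Consider a stage $j$ at which exactly $v_1,\dots,v_l$ are completely reconnected. Then $A_j^\pm$ is a constant matrix plus $s$ times a diagonal matrix of weights. The weights are the same for both signs:

- An inner node or a completely reconnected node has weight zero.
- Each of the $r-l$ remaining marked copies is a class by itself and has negative weight.
- Every other class has positive weight, equal to its size.

The principal minor on the classes of weight zero is $\mu_l$ for the straight circuit and $\mu_l^\times$ for the crossed one. Let $e_j$ be the number of nonzero weights and $c_j$ their product. As $s\to\infty$,
$$\varphi_j^+=c_js^{e_j}\big(\mu_l+O(1/s)\big),\qquad
\varphi_j^-=c_js^{e_j}\big(\mu_l^\times+O(1/s)\big),\qquad
\operatorname{sign}c_j=(-1)^{r-l}.$$
For large $s$, all $\varphi_j^\pm$ are therefore nonzero. By (8), the scalars $Y_j^+$ and $Y_j^-$ both have the sign $\sigma_j$ of Step 3. Lemma 2 applies with $D_j=\sigma_j$. If every $\mu_l/\mu_{l-1}$ is negative, then every $\sigma_j$ equals 1. This proves Theorem 3.

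For Theorem 4, let $S$ be the Schur complement of $A$ on the interface. It is nonsingular. Reordering or negating interface equations performs the same operations on the rows of $S$ and leaves the inner blocks unchanged. Partial pivoting makes all leading principal minors of $S$ nonzero. The pivots of $S$ are then $\mu_l/\mu_{l-1}$. Negating row $l$ changes the sign of the $l$th pivot only, so we can make all pivots negative.

Tear the resulting matrix as follows. Assign each nonzero entry involving an inner node to the sub-circuit of that node. Assign every other nonzero off-diagonal entry to any one of the $N$ sub-circuits. Give each interfacial node a copy wherever these assignments require one, and at least one in any case. Give it also a hub, joined by one line to each of its other copies, and divide its diagonal entry among the copies arbitrarily.

Every line joins a hub to one of the $N$ original sub-circuits, so the partition graph is bipartite and $A^\times=A$. Theorem 3 then gives a splitting and a positive diagonal $W$ for which VTM converges. For $N=2$, give each interfacial node one copy in each sub-circuit; the partition graph is then bipartite without hubs. End of proof.
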